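# The Clique Number of Sparse Chordal Graphs Grown from Uniform Random Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for counting Markov equivalent DAGs are often tested on chordal graphs that are grown from a random tree by inserting random edges. We ask how large the cliques of such graphs are, and answer the question when the initial tree is a uniformly random labeled tree on $n$ vertices. After about $tn^2/2$ proposed edges, with $t$ fixed, the largest clique has $(1+o(1))\sqrt{2\ln n/I(t)}$ vertices with high probability. Here $I(t)$ is the least energy of a probability measure on $[0,t]$ under the kernel $-\ln(1-e^{-|x-y|})$. At every fixed number $r>1$ of edges per vertex, the clique number is therefore of order $\sqrt{\ln n}$ in probability, and the tree decomposition algorithm of Talvitie and Koivisto needs only $n^{1+o(1)}$ arithmetic operations. For a random recursive tree, the initial tree in their experiments, we prove a lower bound of the same order but only an $O(\ln n)$ upper bound.

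## 1 Introduction

Observational data usually determine a causal DAG only up to Markov equivalence, and the size of the equivalence class tells how much remains undecided. Computing this size reduces to counting the *moral acyclic orientations (MAOs)* of undirected connected chordal graphs (Gillispie and Perlman 2002). Talvitie and Koivisto (2019) gave two algorithms for the task, *MemoMao* and *TreeMao*. The latter takes $O(k!\,2^kk^2n)$ arithmetic operations on a graph with $n$ vertices and clique number $k$. Wienöbst, Bannach, and Liśkiewicz (2023) achieved $O(n^4)$ on all inputs, and Liu, He, and Guo (2025) accelerated their method. The bound for *TreeMao*, however, is almost linear when $k$ grows slowly enough.

Many test inputs come from a generator of He, Jia, and Yu (2015). It draws a random tree and then inserts uniformly random edges that preserve chordality, until there are $rn$ edges. Talvitie and Koivisto found that *TreeMao* overtakes *MemoMao* on these inputs when $n$ is large relative to $r$. Random insertion has also been used to test enumeration algorithms (Wienöbst et al. 2023). *How large are the cliques that this procedure creates?*

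We know of no earlier analysis. Şeker et al. (2018) measure clique sizes for several chordal graph generators experimentally. Rigorous results concern other models, such as uniform chordal graphs (Bender, Richmond, and Wormald 1985), uniform chordal graphs of bounded treewidth (Castellví and Stufler 2023), and equivalence classes of preferential attachment graphs (Engel and Schmid 2026). The generator resembles the triangle-free process (Erdős, Suen, and Winkler 1995) and the planar process (Gerke et al. 2008). In those processes a rejected edge stays forbidden, whereas here it may be accepted later.

We solve the problem when the initial tree is uniformly distributed. Time is scaled so that each pair of vertices is proposed at rate one. At every fixed time $t$, the clique number is with high probability
$$(1+o(1))\sqrt{\frac{2\ln n}{I(t)}},\qquad I(t)=\inf_\nu\iint-\ln\bigl(1-e^{-|x-y|}\bigr)\,d\nu(x)\,d\nu(y),$$
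where $\nu$ ranges over the probability measures on $[0,t]$. The measure describes when the vertices join a growing clique, and the kernel is the cost of proposing an edge between the joining times of its endpoints.

Section 2 defines the process. Section 3 shows that inserted edges join vertices that are close in the tree, and relates time to density. Section 4 finds the cost of forming a given clique. Section 5 derives the formula above and its consequences for counting DAGs. There we also treat random recursive trees, which Talvitie and Koivisto use. For these our answer is incomplete: at fixed density we prove only that the order of the clique number lies between $\sqrt{\ln n}$ and $\ln n$. Section 6 lists open questions.

## 2 Preliminaries

An event holds *with high probability (whp)* if its probability tends to one as $n\to\infty$. A bound in $O$, $\Omega$, or $\Theta$ notation holds *in probability* if, for every $\varepsilon>0$, some constants make it hold with probability at least $1-\varepsilon$ for all large $n$. Implicit constants may depend on the fixed parameters $t$ and $r$.

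### Chordal Graphs

A graph is *chordal* if it has no induced cycle of length four or more. We write $\omega(G)$ for the size of a largest clique of $G$. We write $\mu(G)$ for the number of MAOs, that is, acyclic orientations in which the parents of each vertex are pairwise adjacent.

We use the following standard facts (Blair and Peyton 1993). Induced subgraphs of chordal graphs are chordal. A chordal graph with $k$ vertices and clique number $\beta$ has at most $\beta k$ edges. The maximal cliques of a connected chordal graph can be arranged in a *clique tree*, in which the cliques containing any given vertex form a subtree. If $K$ and $K'$ are adjacent in this tree, then $K\cap K'$ separates $K\setminus K'$ from $K'\setminus K$. Also, a *split graph*, whose vertices can be partitioned into a clique and an independent set, is chordal.

A nonadjacent pair $uv$ in a chordal graph is *addable* if inserting it preserves chordality. This happens exactly when no induced path of three or more edges joins $u$ and $v$. Equivalently, the common neighbors of $u$ and $v$ separate them (cf. Deshpande, Garofalakis, and Jordan 2001). In a connected graph, every addable pair thus has a common neighbor.

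### The Process

**Definition 1.** Let $T$ be a tree on $\{1,\dots,n\}$. Give each pair of vertices an independent Poisson process of rate one, called its *clock*. Start from $G_0=T$, and insert a pair whenever its clock rings while it is addable. Let $G_t$ be the graph at time $t$. For $r>1$, let $\tau_r$ be the first time at which there are at least $rn$ edges.

Each new edge is uniform among the currently addable pairs, so $G_{\tau_r}$ is distributed as the output of the generator. The expected number of proposals up to time $t$ is $t\binom n2$. We write $d(u,v)$ for the distance in $T$.

### The Initial Tree

A *uniform tree* is drawn uniformly from the $n^{n-2}$ labeled trees. In a *recursive tree*, each vertex $i\ge2$ is independently joined to a uniform vertex among $1,\dots,i-1$.

**Lemma 1.** *For $0<\varphi<1$, let $F_n(\varphi)=\mathbb E\sum_{u,w}\varphi^{d(u,w)}$, summing over all ordered pairs.*

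1. *For a uniform tree, $F_n(\varphi)\le n/(1-\varphi)^2$. For a recursive tree and $\varphi<1/2$, $F_n(\varphi)\le n/(1-2\varphi)$.*
2. *In a uniform tree, whp every ball of radius $\ln^2n$ has $O(\ln^5n)$ vertices.*

*Proof.* A given path with $j$ edges lies in $(j+1)n^{n-j-2}$ labeled trees. So a uniform tree has on average at most $(j+1)n$ ordered pairs at distance $j$, which gives the first bound. For recursive trees, $F_1=1$ and $F_{n+1}=F_n+1+2\varphi F_n/n$, and the second bound follows by induction.

A uniform tree rooted at a fixed vertex has the shape of a Poisson(1) branching process conditioned to have $n$ vertices. The conditioning event has probability $\Theta(n^{-3/2})$. In the unconditioned process, let $Y_j$ count the vertices of depth at most $j$. Put $\rho=\lceil\ln^2n\rceil$, $\lambda=1/(4(\rho+1)^2)$, and $\psi_j=\ln\mathbb E\,e^{\lambda Y_j}$. Then $\psi_0=\lambda$, and
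$$\psi_{j+1}=\lambda+e^{\psi_j}-1\le\lambda+\psi_j+\psi_j^2\quad\text{whenever }\psi_j\le1.$$
By induction, $\psi_j\le2(j+1)\lambda\le1$ for $j\le\rho$. Hence $\Pr(Y_\rho\ge4\lambda^{-1}\ln n)\le en^{-4}$. Conditioning and a union bound over the root finish the proof. □

### The Energy

**Definition 2.** Let $U(x)=-\ln(1-e^{-x})$, with $U(0)=\infty$. For $t>0$ and $\delta\ge0$, let
$$I_\delta(t)=\inf_\nu\iint U(|x-y|+\delta)\,d\nu(x)\,d\nu(y),$$
over the probability measures $\nu$ on $[0,t]$. Put $I(t)=I_0(t)$.

A clock rings during a set of times of total length $x$ with probability $e^{-U(x)}$.

**Lemma 2.** *The function $I$ is positive, finite, nonincreasing, and continuous. Moreover, $I_\delta(t)\to I(t)$ as $\delta\downarrow0$.*

*Proof.* Clearly $I$ is nonincreasing and $I(t)\ge U(t)>0$. The uniform measure gives $I(t)\le(2/t)\int_0^\infty U=\pi^2/(3t)$. For $0<\lambda\le1$, concavity gives $1-e^{-\lambda x}\ge\lambda(1-e^{-x})$. Rescaling measures therefore yields $I(t)\le I(\lambda t)\le I(t)+\ln(1/\lambda)$, which proves continuity.

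As $\delta$ decreases, $I_\delta(t)$ increases and stays at most $I(t)$. Take minimizers $\nu_\delta$ for $\delta>0$, and a sequence $\delta\to0$ along which they converge weakly to some $\nu$. For every fixed $\gamma>0$,
$$\lim_{\delta\downarrow0}I_\delta(t)\ge\iint U(|x-y|+\gamma)\,d\nu\,d\nu.$$
Let $\gamma\downarrow0$ and use monotone convergence. □

*Remark 1* (Size of the energy). We have $U(x)=-\ln x+O(x)$, and an interval of length $t$ has logarithmic capacity $t/4$ (Saff and Totik 1997). Hence $I(t)=\ln(4/t)+O(t)$ as $t\to0$.

For large $t$, expand $U(x)=\sum_{m\ge1}e^{-mx}/m$. Consider $m$ times Lebesgue measure on $[0,t]$ plus a unit mass at each endpoint. Under the positive definite kernel $e^{-m|x-y|}$, its potential on $[0,t]$ is the constant $2$. By Cauchy–Schwarz, every probability measure has energy at least $2/(2+mt)$ under this kernel. Thus $\sum_m2/(m(2+mt))\le I(t)\le\pi^2/(3t)$, and $I(t)\sim\pi^2/(3t)$ as $t\to\infty$.

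## 3 Locality and Time

One insertion can make many pairs addable. Nevertheless, it can shorten an induced path by only one vertex.

**Lemma 3.** *Fix $T$ and put $\varphi=1-e^{-t}$. Distinct vertices $x$ and $z$ are adjacent in $G_t$ with probability at most $\varphi^{d(x,z)-1}$. This remains true if the rings of some fixed set of clocks are ignored.*

*Proof.* We maintain an induced path from $x$ to $z$, starting with the path in $T$. If a chord of the path is inserted, its endpoints must be at distance two along the path, since otherwise it would close an induced cycle of length at least four. We then drop the vertex between them, and the path is again induced. The vertices $x$ and $z$ are adjacent only when no interior vertex remains.

A path with $j$ interior vertices has $j$ possible chords of this kind. It cannot change before one of their clocks rings, which takes an exponential time of rate $j$, independently of the past. So the time needed to remove all $m=d(x,z)-1$ interior vertices dominates a sum of independent exponential variables of rates $m,m-1,\dots,1$. This sum is distributed as the maximum of $m$ independent exponential variables of rate one. It is at most $t$ with probability $\varphi^m$. □

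Next we show that a fixed density corresponds to a time of constant order.

**Proposition 4.** *Fix $r>1$. For any initial trees, $\tau_r\le r$ whp. For uniform and recursive trees, $\Pr(\tau_r\le t)\le32t/(r-1)$ whenever $t\le1/4$.*

*Proof.* A connected chordal graph $G$ has at least $n-\omega(G)$ addable pairs. To see this, root a clique tree. For a vertex $v$ outside the root clique, let $K$ be the highest clique containing $v$, let $K'$ be its parent, and choose $u\in K'\setminus K$. The set $K\cap K'$ consists of common neighbors of $u$ and $v$ and separates them, so $uv$ is addable. These pairs are distinct, because $u$ occurs higher in the tree than $v$.

Before time $\tau_r$ the clique number is $O(\sqrt n)$, so edges arrive at rate at least $n-O(\sqrt n)$. The law of large numbers gives $\tau_r\le r-1+o(1)$ whp.

Now let $t\le1/4$. By Lemma 3, a pair at distance $j\ge2$ is inserted by time $t$ with probability at most $t^{j-1}\le16t\cdot4^{-j}$. By Lemma 1, the expected number of insertions is at most $16tF_n(1/4)\le32tn$. Markov's inequality completes the proof. □

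## 4 The Cost of a Clique

In this section $t$ is fixed and $k\to\infty$. We show that no set of $k$ vertices becomes a clique with probability much above $e^{-I(t)k^2/2}$, and that a star attains this exponent.

### The Upper Bound

Fix $T$ and a set $K$ of $k$ vertices, and let $H_s=G_s[K]$. Fix also an integer $M\ge1$ and a number $\varepsilon>0$. Put $\delta=t/M$ and $s_m=m\delta$ for $0\le m\le M$.

Call the history of $K$ *divided* if some $H_{s_m}$ has two disjoint cliques with more than $\varepsilon k^2$ nonadjacent pairs between them. Such cliques are very unlikely to merge.

**Lemma 5.** *The probability that the history is divided and $H_t$ is complete is $\exp(-\Omega(k^2\ln k))$, uniformly in $n$, $T$, and $K$.*

*Proof.* There are at most $(M+1)3^k$ choices for the index $m$ and the cliques $A$ and $B$. Fix one. From time $s_m$ on, the neighborhoods in $B$ of the vertices of $A$ are nested, since two incomparable neighborhoods would give an induced 4-cycle. A bipartite graph with nested neighborhoods is determined by the degrees of its vertices. So there are at most $k^k$ possible graphs between $A$ and $B$.

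Cut $[s_m,t]$ into $J=\lceil\sqrt k\rceil$ equal intervals, and record this bipartite graph at their endpoints. There are at most $k^{k(J+1)}$ records. Each relevant record assigns to more than $\varepsilon k^2$ pairs an interval of length at most $t/J$ in which the clock of the pair must ring. For large $k$, the total probability is at most
$$(M+1)\,3^k\,k^{k(J+1)}\,(t/J)^{\varepsilon k^2}=\exp(-\Omega(k^2\ln k)).\qquad\square$$

In an undivided history there is essentially one growing clique. We can then assign each vertex a joining time.

**Proposition 6.** *Uniformly in $n$, $T$, and $K$, the probability that $K$ is a clique of $G_t$ is at most $\exp(-(I(t)-o(1))k^2/2)$.*

*Proof.* By Lemma 5 we may restrict attention to undivided histories with $H_t$ complete. Let $Q_m$ be a largest clique of $H_{s_m}$, so that $Q_M=K$.

We first claim that $H_{s_m}-Q_m$ has at most $\sqrt{2\varepsilon}\,k^2$ edges. Let $b_1,\dots,b_\beta$ be a largest clique of this graph, ordered so that their nested neighborhoods in $Q_m$ decrease. The vertices $b_1,\dots,b_i$ form a clique together with the neighbors of $b_i$ in $Q_m$. As $Q_m$ is largest, $b_i$ has at least $i$ nonneighbors in $Q_m$. Summing over $i$ gives $\beta^2/2\le\varepsilon k^2$. The claim follows because the graph has at most $\beta k$ edges.

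For $v\in K$, let $a(v)$ be the least $m\ge1$ with $v\in Q_m$. Call a pair $uv$ with $a(u)\le a(v)$ *regular* if it is inserted during $(s_{a(u)-1},s_{a(v)}]$. There are two ways to fail.

- *The pair is already an edge at time $s_{a(u)-1}$.* If $a(u)=1$, it is one of the fewer than $k$ edges of $H_0$. Otherwise it is an edge of $H_{s_m}-Q_m$ for $m=a(u)-1$. There are at most $k+M\sqrt{2\varepsilon}\,k^2$ such pairs.
- *The pair is still missing at time $s_{a(v)}$.* At that time $Q_{a(u)}\setminus Q_{a(v)}$ and $Q_{a(v)}\setminus Q_{a(u)}$ are disjoint cliques, and the pair lies between them. There are at most $M^2\varepsilon k^2$ such pairs.

Put $\eta=M\sqrt{2\varepsilon}+M^2\varepsilon+\varepsilon$, and take $\varepsilon$ so small that $\eta<1$. For large $k$, at most $\eta k^2$ pairs are irregular.

There are at most $M^k$ functions $a$ and at most $(e/\eta)^{\eta k^2}$ possible sets of irregular pairs. Fix both. The clock of each regular pair $uv$ must ring in a prescribed interval of length $|s_{a(u)}-s_{a(v)}|+\delta$. Applying the definition of $I_\delta$ to the empirical measure of the points $s_{a(v)}$ gives
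$$\sum_{\{u,v\}\subseteq K,\ u\ne v}U\bigl(|s_{a(u)}-s_{a(v)}|+\delta\bigr)\ge\frac{k^2}2I_\delta(t)-\frac k2U(\delta).$$
The irregular pairs contribute at most $\eta k^2U(\delta)$ to this sum. Since the clocks are independent, the total probability is at most
$$\exp\Bigl(-\frac{k^2}2I_\delta(t)+\eta k^2\bigl(U(\delta)+\ln(e/\eta)\bigr)+O(k)\Bigr).$$
Take logarithms and divide by $k^2$. Let $k\to\infty$, then $\varepsilon\to0$, and finally $M\to\infty$, using Lemma 2. □

### A Matching Construction

The preceding proof suggests letting the vertices join a clique one at a time. The waiting vertices must stay pairwise nonadjacent, but demanding that their clocks be silent would change the exponent. Instead we give them small incomparable neighborhoods, so that chordality rejects the unwanted edges.

**Proposition 7.** *The process started from a star with $k$ leaves reaches the complete graph by time $t$ with probability at least $\exp(-(I(t)+o(1))k^2/2)$.*

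*Proof.* Let $c$ be the center and $\ell=\lceil\log_2k\rceil$. Set aside a set $A$ of $2\ell$ leaves, and call the others $v_1,\dots,v_m$. Since $\binom{2\ell}\ell\ge k$, we can choose distinct $\ell$-subsets $A_1,\dots,A_m$ of $A$.

Put $t'=t-1/k$. Draw $m$ independent points from a measure on $[0,t']$ of energy at most $I(t')+1/k$. By averaging and the continuity of $I$, there exist points $x_1<\dots<x_m$ in $[0,t']$ with
$$\sum_{i<j}U(x_j-x_i)\le(I(t)+o(1))k^2/2.\tag{1}$$

We lay out $t'$ units of *free time*, interrupted by $m+1$ *pauses* of length $k^{-2}$ each. Pause $0$ comes first, and pause $i$ begins after $x_i$ units of free time. The total duration is at most $t$. Consider the following requirements.

- **R1** In pause $0$, only the following rings occur, in a fixed order. First $A\cup\{c\}$ is made a clique, one vertex at a time. Then each $v_i$ is joined to $A_i$.
- **R2** In pause $i\ge1$, only the clocks between $v_i$ and $A\setminus A_i$ ring, once each and in a fixed order.
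- **R3** In free time, no clock of a pair meeting $A$ rings.
- **R4** For $i<j$, the clock of $v_iv_j$ rings in the free time between pauses $i$ and $j$.

Suppose they hold. All edges of pause $0$ are accepted, because the graph stays split. We claim that in the free time directly after pause $i$,

- the set $Q_i=A\cup\{c,v_1,\dots,v_i\}$ is a clique,
- the other vertices form an independent set, and
- for $j>i$, the neighborhood of $v_j$ in $A$ is $A_j$.

In this state every missing edge between $Q_i$ and another vertex is addable, since the graph stays split. A pair $v_jv_{j'}$ with $j,j'>i$ is not addable: vertices $a\in A_j\setminus A_{j'}$ and $a'\in A_{j'}\setminus A_j$ give the induced path $v_j,a,a',v_{j'}$. Together with R3, this shows that the state persists until the next pause. By R4, the vertex $v_{i+1}$ is then adjacent to $v_1,\dots,v_i$, and R2 completes $Q_{i+1}$. The claim follows by induction, and the graph is complete after pause $m$.

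The four requirements are independent. A pause with $N\le k^2$ prescribed rings has probability
$$\frac{k^{-2N}}{N!}\exp\Bigl(-\binom{k+1}2k^{-2}\Bigr)\ge k^{-4N}/e.$$
There are $O(k\ln k)$ prescribed rings in total, so R1 and R2 hold with probability $\exp(-O(k\ln^2k))$. Requirement R3 holds with probability at least $e^{-2\ell kt}$. Requirement R4 holds with probability $\exp(-\sum_{i<j}U(x_j-x_i))$. Now use (1). □

## 5 The Largest Clique

To apply Proposition 7, we need many stars that evolve undisturbed by the rest of the graph. We find them at the ends of long paths.

### Brooms

Let $h,k\ge2$ and $s=h+k=O(\sqrt{\ln n})$. A *broom* of $T$ is a subtree $B$ consisting of a path $p_1,\dots,p_h$ and $k$ leaves attached to $c=p_h$, which is joined to the rest of $T$ by a single edge $p_0p_1$. Its *head* is the star formed by $c$ and these leaves. In a recursive tree we count only brooms whose labels all exceed $n/2$. For $n>2s$, distinct brooms are vertex-disjoint.

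For the next two lemmas, fix $t$ and put $\varphi=1-e^{-t}$. Assume that either $T$ is uniform, or $T$ is recursive and $t<\ln2$.

**Lemma 8.** *The number of brooms has mean at least $ne^{-O(s\ln s)}$ and variance $O(n)$. Conditionally on a given $B$ being a broom, $\sum_{w\notin B}\varphi^{d(p_0,w)}$ has expectation $O(1)$.*

*Proof.* In a uniform tree the mean is
$$\frac{n!}{(n-s)!\,k!}\cdot\frac{(n-s)^{n-s-1}}{n^{n-2}}=(1+o(1))\frac{ne^{-s}}{k!}.$$
In a recursive tree there are at least $(n/(2s))^s$ sets of $s$ labels above $n/2$. Such a set forms a broom if $s-1$ of its vertices choose prescribed parents and no outside vertex chooses a parent in it. For large $n$ this has probability at least $n^{1-s}e^{-2s}$.

Both trees arise from independent choices, each of which determines one edge. For the uniform tree this holds up to a final random relabeling: join each $i\ge2$ to $\min(i-1,X_i)$, where the $X_i$ are independent and uniform on $\{1,\dots,n\}$ (Aldous 1990). Changing one choice affects only the brooms containing an endpoint of the old or the new edge, and so changes the count by at most four. The Efron–Stein inequality (Efron and Stein 1981) gives variance $O(n)$.

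Given that $B$ is a broom, $T-B$ is a uniform or recursive tree, respectively, on the remaining labels. Independently of it, $p_0$ is uniform on a set of at least $\lfloor n/2\rfloor$ vertices. The expectation is thus at most $F_{n-s}(\varphi)/\lfloor n/2\rfloor$, which is $O(1)$ by Lemma 1. □

Let $\mathcal E$ be an event of probability $p$ concerning the clocks of a star with $k$ leaves. Call a broom *good* if the clocks in its head satisfy $\mathcal E$ and none of the following clocks rings by time $t$:

- those of $cp_i$ for $1\le i\le h-2$;
- those of $up_{h-1}$ for the leaves $u$ of the head.

Call a broom *breached* if an edge with exactly one endpoint in its head is inserted by time $t$.

**Lemma 9.** *The head of an unbreached broom evolves up to time $t$ as it would in isolation. The expected number $N$ of good brooms is at least $pne^{-O(s\ln s)}$. If $N\to\infty$, then with probability $1-O(\varphi^h)-o(1)$ at least $N/2$ good brooms are unbreached.*

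*Proof.* Until a breach, $c$ separates the leaves of the head from the rest of the graph. Any induced cycle created on one side of $c$ lies entirely on that side. So the two sides evolve separately, which proves the first statement.

Given $T$, the brooms are good independently, each with probability $pe^{-(s-2)t}$. Lemma 8 gives the bound on $N$. With Chebyshev's inequality, it also shows that if $N\to\infty$, there are $(1+o(1))N$ good brooms whp.

Consider the first edge that breaches a good broom $B$. Its endpoints have a common neighbor. If one endpoint were a leaf of the head, that neighbor would be $c$ and the other endpoint would be $p_{h-1}$, which goodness excludes. Goodness also excludes new edges $cp_i$ within $B$. Hence the edge is $cw$ for some $w\notin B$.

Run a second process on $T$ without the leaves of the head, using the same clocks but ignoring those of $cp_i$ for $1\le i\le h-2$. Given $T$, it is independent of whether $B$ is good. If $B$ is good, it agrees with the original process on their common vertices until the breach, and it also inserts $cw$. By Lemma 3,
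$$\Pr(B\text{ is breached}\mid T,\ B\text{ is good})\le\varphi^{h-1}\sum_{w\notin B}\varphi^{d(p_0,w)}.$$
By Lemma 8, the expected number of breached good brooms is $O(\varphi^hN)$. It exceeds $N/4$ with probability $O(\varphi^h)$. □

### The Main Results

**Theorem 10.** *Fix $t>0$ and put $\kappa=\sqrt{2\ln n/I(t)}$. The following hold whp.*

1. *If $T$ is uniform, then $\omega(G_t)=(1+o(1))\kappa$.*
2. *If $T$ is recursive and $t<\ln2$, then $\omega(G_t)\ge(1-o(1))\kappa$.*
3. *For any initial trees, $\omega(G_t)\le(2+o(1))\ln n/I(t)$.*

*Proof.* Fix $0<\varepsilon<1$. For the lower bounds, take $h=k=\lfloor(1-\varepsilon)\kappa\rfloor$. Let $\mathcal E$ be the event that the isolated star becomes complete by time $t$. Proposition 7 gives $p\ge n^{-(1-\varepsilon)^2-o(1)}$. Since $s\ln s=o(\ln n)$, we have $N\to\infty$ in Lemma 9. Also $\varphi^h\to0$. So whp some good broom is unbreached, and its head is a clique of size $k+1$.

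For the upper bound in part 1, take $k=\lceil(1+\varepsilon)\kappa\rceil$. By Lemma 3, the probability that some edge of $G_t$ joins vertices at distance more than $\ln^2n$ in $T$ is at most $n^2\varphi^{\ln^2n-1}=o(1)$. So whp every clique lies in a ball of radius $\ln^2n$. By Lemma 1, whp the number of $k$-sets contained in such a ball is at most $n\cdot O(\ln^5n)^k=n^{1+o(1)}$. These sets depend on $T$ alone. By Proposition 6, each is a clique with conditional probability at most $n^{-(1+\varepsilon)^2+o(1)}$. Hence whp none of them is.

Part 3 follows by applying Proposition 6 to all of the at most $n^k$ sets of size $k=\lceil(2+\varepsilon)\ln n/I(t)\rceil$. □

We now stop the process at a given density, as the generator does.

**Theorem 11.** *Fix $r>1$ and let $G=G_{\tau_r}$.*

1. *If $T$ is uniform, then whp*
$$\omega(G)=(1+o(1))\sqrt{2\ln n/I(\tau_r)}\le(1+o(1))\sqrt{2\ln n/I(r)},$$
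*and $\omega(G)=\Theta(\sqrt{\ln n})$ in probability.*
2. *If $T$ is recursive, then $\omega(G)=\Omega(\sqrt{\ln n})$ in probability and $\omega(G)=O(\ln n)$ whp.*

*Proof.* Given $\varepsilon>0$, Proposition 4 provides $t_0\in(0,1/4]$ such that $\tau_r\in[t_0,r]$ with probability at least $1-\varepsilon-o(1)$. The clique number is nondecreasing in time, and $I$ is continuous and positive. Applying Theorem 10(1) on a fine finite grid therefore shows that its convergence is uniform on $[t_0,r]$. This proves part 1. For part 2, apply Theorem 10(2) at time $t_0$ and Theorem 10(3) at time $r$. □

**Corollary 12.** *Let $T$ be uniform, fix $r>1$, and let $G=G_{\tau_r}$. Then $\ln\mu(G)=\Theta(n)$ in probability. TreeMao computes $\mu(G)$ whp with*
$$n\exp\bigl(O(\sqrt{\ln n}\,\ln\ln n)\bigr)=n^{1+o(1)}$$
*operations, whereas MemoMao takes $\Omega(n^2)$ operations.*

*Proof.* Clearly $\mu(G)\le2^{\lceil rn\rceil}$. For the lower bound, take $\varepsilon$ and $t_0$ as above. Apply Lemma 9 with $t=r$, $k=2$, and a large constant $h$. Let $\mathcal E$ be the event that the clock between the two leaves rings by time $t_0$. With probability at least $1-2\varepsilon-o(1)$, the graph $G$ then contains $\Omega(n)$ disjoint triangles $\{c,u,u'\}$ in which $u$ and $u'$ have no other neighbors.

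Delete all these vertices $u,u'$ and take any MAO of the remaining graph. In each triangle add $c\to u$ and $c\to u'$, and orient $uu'$ in either direction. Every choice gives a MAO of $G$, so $\mu(G)\ge2^{\Omega(n)}$.

The bound for *TreeMao* follows by inserting Theorem 11 into $O(k!\,2^kk^2n)$ (Talvitie and Koivisto 2019, Thm. 5). The first call of *MemoMao* traverses the whole graph once for each of the $n$ possible source vertices. □

*Remark 2* (Cost model). As in the cited bound, an addition or multiplication of large integers counts as one operation. Corollary 12 does not assert an almost linear bit complexity.

## 6 Concluding Remarks

We have determined the clique number of a chordal graph grown from a uniform tree for any fixed time. The answer combines two effects. Chordality keeps new edges local, which leaves only $n^{1+o(1)}$ candidate cliques. It also makes two large cliques very slow to merge, so the cheapest way to form a clique is one vertex at a time. The best schedule for doing so solves an energy minimization problem.

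The main gap concerns recursive trees. Their diameter is logarithmic, so the balls in our upper bound contain every vertex. Does Theorem 10(1) hold for them as well? A proof might exploit the fact that the neighbors of a high-degree vertex are quickly joined to each other, an effect that Lemma 3 ignores.

Two questions also remain for uniform trees. We have not shown that $\tau_r$ converges to a constant, which would make the leading coefficient in Theorem 11 a function of $r$ alone. Moreover, all our results keep $r$ fixed. Locating the density at which *MemoMao* becomes faster than *TreeMao* would require letting $r$ grow with $n$.
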